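# The Cost of Hiding the Formula: A Dichotomy for Time Oblivious Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact sampler can leak information through the number of random bits it reads. Ben Dov, David, Naor and Tzalik showed that sampling a uniform satisfying assignment of an $n$-variable DNF formula takes $\Omega(2^n)$ fair bits, if this number must hide both the assignment and the formula.

We determine which kinds of formulas force such an exponential cost. Fix any finite constraint language $\Gamma$ over a finite domain. (1) We prove that input hiding, exactly uniform sampling of solutions costs $2^{o(n)}$ fair bits if $\Gamma$ is strongly balanced, and $2^{\Theta(n)}$ otherwise. Strong balance is the criterion of the Bulatov–Dyer–Richerby dichotomy between polynomial time and #P-complete counting, but our bounds use no complexity assumption. The same dichotomy holds for the number of distinct solution counts. The lower bound already holds for formulas of linear size and bounded pathwidth. (2) For each strongly balanced language, the upper bound has the form $2^{O(n/\log^{(d)}n)}$, where $\log^{(d)}$ is an iterated logarithm. We show that this form cannot be improved: for every $d$, some strongly balanced language requires $2^{\Omega(n/\log^{(d)}n)}$ bits.

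**2012 ACM Subject Classification** Mathematics of computing → Random number generation; Theory of computation → Generating random combinatorial structures

**Keywords and phrases** Timing attacks, exact sampling, constraint satisfaction, expansion in groups

## 1 Introduction

Suppose that a server holds a secret system of constraints and draws a uniformly random solution. An observer learns how many coins were tossed. We would like this number to say nothing about the solution and nothing about the constraints.

Ben Dov, David, Naor and Tzalik [1] call such a sampler *input hiding time oblivious*. Hiding the solution alone takes only $O(n)$ expected bits for a formula on $n$ variables. They proved that hiding a DNF formula as well takes $\Omega(2^n)$ bits [1, Theorem A.4]. The reason is arithmetic. The number of random strings on which the sampler first halts must be divisible by the number of solutions of *every* possible input.

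This obstacle is sometimes absent. A solvable linear system over $\mathbb F_2$ has a power of two as its number of solutions, so $n$ bits hide everything. In this work we ask how far the lower bound of [1] extends, and we answer the question for all finite constraint languages. The sampler may compute for free, yet the boundary turns out to be the one that governs the computational complexity of counting.

### 1.1 A Short History of Solution Counts

Dyer and Greenhill [9] classified the complexity of counting homomorphisms to a fixed graph. Bulatov [5] extended the classification to all finite constraint languages. Dyer and Richerby [10] recast his criterion as a decidable property called *strong balance*: counting takes polynomial time if the language is strongly balanced, and is #P-complete otherwise. Berkholz, Mengel and Wilhelm [2] characterized the languages whose solution sets have small representations in certain circuit classes. Their condition implies strong balance.

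A separate line of work asks which integers occur as counts in a particular problem. Chan, Kontorovich and Pak [8] showed that planar graphs on $n$ vertices have exponentially many different numbers of spanning trees; see also Jain [13]. Chan, Heilman and Panova [7] studied numbers of independent sets. For that language they obtain more precise information than we seek, including that graphs of bounded average degree realize all positive integers. We know of no earlier classification of all languages by the number of their solution counts, by the primes dividing these counts, or by the cost of input hiding.

### 1.2 Earlier Techniques

The proof in [1] writes down, for each $x\le 2^n$, a DNF formula with exactly $x$ solutions. The papers [7, 8] encode continued fractions in graphs. Both approaches use identities specific to the problem at hand.

A general language may realize very few integers. For example, take a graph $H$, and consider homomorphisms to the disjoint union of $H\times H$ and one looped vertex. Every connected input has $z^2+1$ solutions for some integer $z$. Hence no count is divisible by any prime congruent to $3$ modulo $4$.

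Nor can we transfer the lower bound along #P-hardness reductions. These use interpolation, which recovers one count from several others and need not preserve divisibility.

### 1.3 Our Contributions and Technical Overview

Let $\Gamma$ be a finite constraint language. Write $B_\Gamma(n)$ for the expected number of fair bits needed to sample an exactly uniform solution of an $n$-variable $\Gamma$-formula in an input hiding time oblivious way. Write $\overline B_\Gamma(n)$ for the same quantity for negations of $\Gamma$-formulas, which are disjunctions as in the DNF problem. Let $\mathcal Z_\Gamma(n)$ be the set of positive solution counts. Formal definitions appear in Section 2.

▶ **Theorem 2.4.** *Let $\Gamma$ be a finite constraint language over a domain of size $h\ge2$.*

1. *If $\Gamma$ is strongly balanced, then $B_\Gamma(n)$, $\overline B_\Gamma(n)$ and $|\mathcal Z_\Gamma(n)|$ are at most $2^{O(n/\log^{(h)}n)}$.*
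2. *Otherwise all three are $2^{\Theta(n)}$. The lower bounds hold for formulas with $O(n)$ constraints and bounded pathwidth.*

In particular, if $\mathrm{FP}\neq\#\mathrm P$, then counting solutions over $\Gamma$ is tractable exactly when it has subexponentially many possible answers.

As a special case, monotone 2-DNF formulas with $O(n)$ terms already require $2^{\Omega(n)}$ bits. This bound is exponential in the number of literal occurrences. The formulas of [1] have up to $\Theta(n^2)$ occurrences, although they give a better constant in the exponent as a function of $n$.

In Section 3 we prove the lower bound. We construct a random formula whose count lies in any given residue class modulo $p$ with probability $O(1/p)$, for all but a few primes $p$ up to an exponential threshold. Such a count is *unlikely* to be divisible by any given prime. It must still factor, and this forces exponentially many primes to occur. The counts are matrix coefficients of a random walk on a linear group, and we control their residues using the expansion theorem of Salehi Golsefidy and Varjú [17].

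In Section 4 we prove the upper bound. We show that every count of a strongly balanced language is the value of an arithmetic expression of linear size and bounded depth, in which each sum has boundedly many terms. There are only $2^{o(n)}$ such expressions. We then show that the iterated logarithm is necessary.

▶ **Theorem 4.7.** *For every $d\geq1$ there is a finite, strongly balanced language $\Gamma$ over a finite domain, with relations of arity at most two, such that $B_\Gamma(n)\ge 2^{\Omega(n/\log^{(d)}n)}$.*

Throughout, as in [1], cost means the number of fair bits read. Our upper bounds make no claim about other computational resources, and our lower bounds concern exact sampling with perfect hiding.

## 2 Input Hiding Sampling: Definitions and Characterization

### 2.1 Preliminaries, Notation and Definitions

Logarithms are in base two. Put $\log^{(0)}n=n$ and $\log^{(j+1)}n=\max\{1,\log\log^{(j)}n\}$.

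A *constraint language* $\Gamma$ is a finite set of relations over a finite domain $D$ of size $h\geq 2$. Implied constants may depend on $\Gamma$. A *$\Gamma$-formula* $\phi$ on $n$ variables is a conjunction of constraints, each applying a relation of $\Gamma$ to a tuple of variables. A variable may be repeated, or may not appear at all. The pathwidth of $\phi$ is that of the graph joining two variables whenever they share a constraint.

We write $Z(\phi)$ for the number of solutions of $\phi$ in $D^n$. The set of positive values of $Z(\phi)$ over all $n$-variable $\Gamma$-formulas is $\mathcal Z_\Gamma(n)$.

A sampler reads fair bits from a tape, is otherwise deterministic, and halts with probability one. The number of bits it reads is denoted by $\mathcal T$.

▶ **Definition 2.1** (following [1, Definition A.2]). *A sampler is **input hiding time oblivious** on a family of inputs if $\mathcal T$ has the same distribution for all inputs in the family, and for each input $\mathcal T$ is independent of the output.*

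The *cost* of a family of satisfiable formulas is the infimum of $\mathbb E[\mathcal T]$ over such samplers that return an exactly uniform solution. Then $B_\Gamma(n)$ is the cost of the satisfiable $n$-variable $\Gamma$-formulas. Similarly, $\overline B_\Gamma(n)$ is the cost of the satisfiable formulas $\neg\phi$, where $\phi$ is an $n$-variable $\Gamma$-formula. An empty family has cost zero.

The following lemma is the argument of [1, Lemma A.3], stated for an arbitrary family.

▶ **Lemma 2.2.** *Let $q$ be the least common multiple of the solution counts in a family of satisfiable $n$-variable formulas. The cost of the family is between $\log q$ and $2\lceil\log q\rceil$. In particular, if there are $v$ distinct counts, and $k$ primes divide at least one of them, then the cost is between $k$ and $2\lceil vn\log h\rceil$.*

**Proof.** See Appendix A. ◀

A relation is *pp-definable* if it can be defined from $\Gamma$ and equality using conjunction and existential quantification. A nonnegative matrix is a *rank-one block matrix* if, after deleting zero rows and columns and permuting the rest, it is block diagonal with entrywise positive blocks of rank one.

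▶ **Definition 2.3** ([10]). *The language $\Gamma$ is **strongly balanced** if for all $a,b,c\geq1$ and every pp-definable $Q\subseteq D^a\times D^b\times D^c$, the matrix*
$$M(x,y)=|\{z:(x,y,z)\in Q\}|$$
*is a rank-one block matrix.*

### 2.2 Characterization of the Languages with Exponential Cost

▶ **Theorem 2.4.** *Let $\Gamma$ be a finite constraint language over a domain of size $h\ge2$.*

1. *If $\Gamma$ is strongly balanced, then $B_\Gamma(n)$, $\overline B_\Gamma(n)$ and $|\mathcal Z_\Gamma(n)|$ are at most $2^{O(n/\log^{(h)}n)}$.*
2. *Otherwise all three are $2^{\Theta(n)}$. The lower bounds hold for formulas with $O(n)$ constraints and bounded pathwidth.*

We have $Z(\neg\phi)=h^n-Z(\phi)$, and there are at most $h^n$ positive counts. By Lemma 2.2, it therefore suffices to find many counts and many primes in the second case, and to bound the number of counts in the first. These are Theorems 3.1 and 4.1.

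For two familiar classes the gap is wider.

▶ **Corollary 2.5.**

1. *For a language $\Gamma$ over a two-element domain, $B_\Gamma(n)\le n$ if $\Gamma$ is strongly balanced, and $B_\Gamma(n)=2^{\Theta(n)}$ otherwise.*
2. *Fix an undirected graph $H$, possibly with loops. Consider sampling a uniform homomorphism to $H$ from a hidden simple $n$-vertex graph that has one. The cost is $O(n^3)$ if every component of $H$ is an isolated vertex, a complete graph with all loops, or a complete bipartite graph. Otherwise the cost is $2^{\Theta(n)}$.*
3. *Monotone 2-DNF formulas with $n$ variables and $O(n)$ terms have cost $2^{\Theta(n)}$.*

**Proof.** See Appendix A. ◀

## 3 An Exponential Lower Bound without Strong Balance

▶ **Theorem 3.1.** *Suppose that $\Gamma$ is not strongly balanced. For every large $n$ there is a family of $n$-variable $\Gamma$-formulas, with $O(n)$ constraints and bounded pathwidth, that has $2^{\Omega(n)}$ distinct positive counts. Moreover, $2^{\Omega(n)}$ primes divide at least one of these counts. Both assertions also hold for the negations of these formulas.*

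### 3.1 From Residues to Prime Divisors

The first step is a sieve argument, in the spirit of Chebyshev's method for prime factors of polynomial values.

▶ **Lemma 3.2.** *For all $b,C\geq1$ and $\eta>0$ there is $c>0$ such that the following holds for all large $t$. Let $Z$ be a random integer in $[0,2^{bt}]$, and let $N\le2^{bt}$ be a positive integer. Suppose that*
$$\mathbb P[Z\equiv a \pmod p]\le C/p \tag{1}$$
*for every $a$ and every prime $p\le2^{\eta t}$ not dividing $N$. Then $Z$ takes at least $2^{ct}$ positive values, and at least $2^{ct}$ primes divide some positive value of $Z$.*

**Proof.** The integer $N$ has at most $bt$ prime factors. So for large $t$, some prime in $(2^{\eta t-1},2^{\eta t}]$ does not divide $N$. By (1), each value of $Z$ has probability at most $\varepsilon=2C2^{-\eta t}$. This proves the first assertion.

Let $\mathcal P$ be the set of primes dividing some positive value, and put $k=|\mathcal P|+3$. For a positive value $z$, let $\rho(z)$ be the product of the primes $p\le2^{\eta t}$ that divide $z$ but not $N$. Set $\rho(0)=1$. By (1),
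$$\mathbb E[\log\rho(Z)]\le C\sum_{p\in\mathcal P}\frac{\log p}{p}\le C_1\log k,$$
where $C_1$ depends only on $C$. Here Mertens' estimate bounds the terms with $p\le k$, and each remaining term is at most $(\log k)/k$.

Call a positive value $z$ *typical* if $\rho(z)\le k^{2C_1}$. By Markov's inequality, $Z$ is typical with probability at least $1/2-\varepsilon$.

We now count typical values. There are at most $k^{2C_1}$ choices for $\rho(z)$. At most $b/\eta$ prime factors of $z$ exceed $2^{\eta t}$, so there are at most $k^{b/\eta}$ choices for the set of these factors.

Fix both choices. All prime factors of $z$ then divide a fixed integer $Q\le2^{2bt}$, namely the product of $N$, $\rho(z)$ and the large factors. If $Q$ has $w$ distinct prime factors, then $w!\le Q$, so $w=O(t/\log t)$. The exponents in the factorization of $z$ sum to at most $bt$. This leaves at most
$$\binom{w+\lceil bt\rceil}{w}=2^{o(t)}$$
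possibilities for $z$. Consequently
$$\tfrac12-\varepsilon\le\varepsilon\cdot k^{2C_1+b/\eta}\cdot2^{o(t)},$$
which gives $k\geq2^{\Omega(t)}$. ◀

### 3.2 From Constraints to Two Operators

For a symmetric matrix $A$ indexed by a set $X$, and a multigraph $F$ that may have loops, define
$$Z_A(F)=\sum_{\sigma:V(F)\to X}\ \prod_{uv\in E(F)}A(\sigma(u),\sigma(v)).$$

The next lemma uses standard gadget constructions. For the removal of existential quantifiers from the balance condition, compare [6, 15].

▶ **Lemma 3.3.** *If $\Gamma$ is not strongly balanced, there is a symmetric positive semidefinite integer matrix $A$ with the following properties.*

1. *It is block diagonal with entrywise positive blocks, and some block has rank at least two.*
2. *For every connected multigraph $F$ with at least one edge, replacing each edge by a fixed gadget gives a $\Gamma$-formula $\phi_F$ with $Z(\phi_F)=Z_A(F)$. Its number of variables depends only on $|V(F)|$ and $|E(F)|$.*

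**Proof.** Let $Q(x,y,z)=\exists w\,\psi(x,y,z,w)$ violate Definition 2.3, and let $f(x,y,z)$ be the number of witnesses $w$. For $k\geq0$ put
$$M_k(x,y)=\sum_{z:\,f(x,y,z)>0}f(x,y,z)^k.$$
These matrices all have the same support, and $M_0$ is not a rank-one block matrix.

Suppose that $M_k$ is a rank-one block matrix for every $k\ge1$. A $2\times2$ minor inside a block has the form $\sum_i c_i\lambda_i^k$ with distinct $\lambda_i>0$. It vanishes for all $k\ge1$, so all $c_i$ are zero by the Vandermonde determinant. It therefore vanishes for $k=0$ too, a contradiction.

Fix $k\geq1$ such that $M=M_k$ is not a rank-one block matrix. The entry $M(x,y)$ counts the extensions of $(x,y)$ to a solution of $\bigwedge_{i=1}^k\psi(x,y,z,w_i)$. Remove the equalities from this formula by identifying variables, and drop any resulting repetitions within $x$ and within $y$. This only deletes zero rows and columns of $M$. The tuples $x$ and $y$ may now share variables.

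Delete any remaining zero rows and columns, and split $M$ according to the connected components of its bipartite support graph. A component of rank one is entrywise positive, so some component has rank at least two. The matrix $MM^{\top}$ has corresponding irreducible blocks, with positive diagonals and the same ranks. Hence $A=(MM^{\top})^j$ satisfies Part 1 for a sufficiently large $j\ge2$.

The gadget for $A$ is a chain of $2j$ copies of the gadget for $M$, glued alternately along $y$ and along $x$. Its two end tuples share the variables in a fixed set of positions, and are otherwise disjoint. Give each vertex of $F$ a tuple of variables, and place a copy of this gadget on each edge. Since $F$ is connected, the shared variables are common to all vertices. Every other variable belongs to one vertex or one edge. Part 2 follows. ◀

We apply the lemma to cycles with additional loops and chords, where all chords meet at one vertex.

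▶ **Lemma 3.4.** *Let $A$ be as in Lemma 3.3. There are a finite dimensional rational vector space $W$ with a positive definite rational inner product, a vector $\xi\in W$, and self-adjoint positive definite operators $S,T$ on $W$ such that:*

1. *$ST\xi\ne TS\xi$.*
2. *For every word $w$ of length $s\ge1$ in $S,T$, there is a $\Gamma$-formula $\phi_w$ with $Z(\phi_w)=\langle\xi,w\xi\rangle$. It has $O(s)$ variables and constraints, and bounded pathwidth. Its number of variables depends only on how often each letter occurs in $w$.*

**Proof.** For an index $o$ of $A$, let $A_o$ be the block containing $o$. Let $W_o$ be the rational column space of $A_o$, with inner product
$$\langle A_ou,A_ov\rangle=u^{\top}A_ov.$$
This is well defined and positive definite because $A_o$ is positive semidefinite. Let $\xi_o$ be column $o$ of $A_o$. Then $\langle\xi_o,u\rangle=u(o)$ for all $u\in W_o$.

For a rational function $f$ on the indices of $A_o$, define $T_fu=A_o(f\cdot u)$, where $f\cdot u$ is the entrywise product. For $u,v\in W_o$ we have
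$$\langle u,T_fv\rangle=\sum_i f(i)u(i)v(i).$$
So $T_f$ is self-adjoint, and it is positive definite when $f$ is positive.

Put $W=\bigoplus_oW_o$ and $\xi=(\xi_o)_o$. For integers $k,l\ge0$, let $T_{k,l}$ act on $W_o$ as $T_f$ with $f(i)=A(o,i)^kA(i,i)^l$. Expanding the product gives
$$\langle\xi,T_{k_s,l_s}\cdots T_{k_1,l_1}\xi\rangle=Z_A(F).$$
Here $F$ is the cycle $v_0v_1\cdots v_sv_0$, with $k_j$ additional edges from $v_0$ to $v_j$ and $l_j$ loops at $v_j$. The index $o$ is the value assigned to $v_0$. The sets $\{v_0,v_j,v_{j+1}\}$ form a path decomposition of $F$. By Lemma 3.3, Part 2 holds for $S=T_{0,0}$ and any fixed $T=T_{k,l}$.

It remains to choose $k,l$ so that Part 1 holds. Suppose that no choice works, and fix $o$. By linearity,
$$A_oT_f\xi_o=T_fA_o\xi_o \tag{2}$$
whenever $f(i)$ is a polynomial in $A(o,i)$ and $A(i,i)$. By interpolation, one such function is the indicator of
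$$Y=\{i:A(o,i)=A(i,i)=A(o,o)\}.$$

Note that $o\in Y$. For $i\in Y$, the standard basis vectors satisfy $(\delta_i-\delta_o)^{\top}A_o(\delta_i-\delta_o)=0$. Positive semidefiniteness implies that columns $i$ and $o$ are equal, and so are rows $i$ and $o$. Thus, for this $f$, we have $T_fu=|Y|\,u(o)\,\xi_o$ for every $u\in W_o$. Equation (2) becomes
$$A(o,o)\,A_o\xi_o=(A_o\xi_o)(o)\,\xi_o.$$
So every column of every block is a positive eigenvector of that block. By the Perron–Frobenius theorem, the columns of each block are proportional. This contradicts Lemma 3.3. ◀

### 3.3 A Random Formula with Well Spread Residues

Using expansion to study prime factors along group orbits is the idea of the affine sieve of Bourgain, Gamburd and Sarnak [4]. Two difficulties arise in our setting. Formulas supply only positive words in $S$ and $T$, with no inverses. Also, the Zariski closure of the group they generate may have a torus as a quotient, in which case expansion fails. We handle both by walking with blocks that contain equally many copies of $S$ and $T$.

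We use the basic structure theory of algebraic groups [3] and the following published results. Reduction modulo $p$ is denoted by $\pi_p$.

▶ **Fact 3.5.** *Let $K\subseteq\mathrm{GL}_r$ be a connected semisimple algebraic group over $\mathbb Q$, of dimension $d\ge1$.*

1. *(Tits [18, Theorem 3].) Every Zariski dense subgroup of $K(\mathbb Q)$ contains a finitely generated Zariski dense subgroup.*
2. *(Strong approximation [16]; see also [17, Section 3].) If $\Lambda\le K(\mathbb Q)$ is finitely generated and Zariski dense, then the index of $\pi_p(\Lambda)$ in $K(\mathbb F_p)$ is bounded over all large primes $p$.*
3. *(Salehi Golsefidy and Varjú [17, Theorem 1], with Cheeger's inequality.) Let $\mu$ be a symmetric, finitely supported probability distribution whose support generates such a $\Lambda$. There is $\delta\in(0,1)$ such that for all large $p$, the second largest eigenvalue of the $\mu$-walk on $\pi_p(\Lambda)$ is at most $1-\delta$.*
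4. *(Lang and Weil [14], with Bézout's inequality.) For large $p$ we have $|K(\mathbb F_p)|=\Theta(p^d)$. A linear function of the matrix entries that is nonconstant on $K(\mathbb F_p)$ takes each value $O(p^{d-1})$ times there. These constants depend only on $K\subseteq \mathrm{GL}_r$.*

Let $\Omega_\ell$ be the set of words with exactly $\ell$ letters $S$ and $\ell$ letters $T$.

▶ **Proposition 3.6.** *Let $W,\xi,S,T$ be as in Lemma 3.4, and let $r=\dim W$. There are constants $\ell,b,C,\eta>0$ such that any $r$ consecutive positive integers include a $t$ with the following property. If $w$ is the concatenation of $t$ independent uniform words from $\Omega_\ell$, then $Z=\langle\xi,w\xi\rangle$ satisfies the hypotheses of Lemma 3.2 for some $N$.*

**Proof.** Identify $W$ with $\mathbb Q^r$, and let $G$ be the Zariski closure of the group generated by $S$ and $T$.

*Step 1: the structure of $G$.* The operator $S$ is diagonalizable with positive real eigenvalues. These generate a torsion-free multiplicative group, so the closure of $\langle S\rangle$ is a torus. The same holds for $T$, and hence $G$ is connected.

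The group $\langle S,T\rangle$ is closed under adjoints, so the orthogonal complement of an invariant subspace is invariant. Thus $G$ has a faithful completely reducible representation, and is reductive. It follows that $G=G_0K$, where $G_0$ is the identity component of the center, $K=[G,G]$ is connected and semisimple, and $G_0\cap K$ is finite. All these groups are defined over $\mathbb Q$. Since $S$ and $T$ do not commute, $d=\dim K\ge1$.

*Step 2: choosing $\ell$.* Let $\Lambda_\ell\le K(\mathbb Q)$ be generated by the elements $uv^{-1}$ with $u,v\in\Omega_\ell$. We have the identities
$$uv^{-1}=(uST)(vST)^{-1},$$
$$S(uv^{-1})S^{-1}=(SuT)(SvT)^{-1},\qquad T(uv^{-1})T^{-1}=(TuS)(TvS)^{-1}.$$
So $\Lambda_{\ell+1}$ contains $\Lambda_\ell$ and its conjugates by $S$ and $T$.

Let $L\subseteq K$ be the Zariski closure of $\bigcup_\ell\Lambda_\ell$. Then $SLS^{-1}\subseteq L$ and $TLT^{-1}\subseteq L$. Both inclusions are equalities, because descending chains of closed sets stabilize. Therefore $L$ is normal in $G$. It contains $(ST)(TS)^{-1}$, so $G/L$ is abelian, and $L=K$.

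By Fact 3.5(1), $\Lambda_\ell$ is Zariski dense in $K$ for all large $\ell$. Fix such an $\ell$ that is divisible by $|G_0\cap K|$.

*Step 3: removing the center.* Write $ST=cg$ with $c\in G_0(\overline{\mathbb Q})$ and $g\in K(\overline{\mathbb Q})$. Since $ST$ is rational, every Galois conjugate of $c$ differs from $c$ by an element of $G_0\cap K$. Hence $z=c^\ell$ is a rational matrix.

Every $u\in\Omega_\ell$ has the same image as $z$ in the abelian group $G/K$, so $z^{-1}u\in K(\mathbb Q)$. Let $w=u_1\cdots u_t$ and $\sigma_i=z^{-1}u_i$. As $z$ is central,
$$Z=f_t(\sigma_1\cdots\sigma_t),\qquad\text{where}\quad f_t(g)=\langle\xi,z^tg\xi\rangle.$$
The function $f_t$ is linear in the entries of $g$.

*Step 4: $f_t$ is nonconstant.* Let $\gamma=S^{-1}T^{-1}ST$. Both $\gamma$ and its adjoint $\gamma^*=TST^{-1}S^{-1}$ belong to $K(\mathbb Q)$. By Lemma 3.4, $\gamma\xi\ne\xi$, so
$$0<\|\gamma\xi-\xi\|^2=f_0(\gamma^*\gamma)-2f_0(\gamma)+f_0(1).$$
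Thus some $g_0\in\{\gamma,\gamma^*\gamma\}$ satisfies $f_0(g_0)\ne f_0(1)$.

Put $\Delta_t=f_t(g_0)-f_t(1)$. By the Cayley–Hamilton theorem, this sequence satisfies a linear recurrence of order $r$. The recurrence can be run backwards because $z$ is invertible. Since $\Delta_0\ne0$, no $r$ consecutive terms vanish.

Fix $t\geq1$ with $\Delta_t\ne0$. Let $q_0$ be a positive integer, independent of $t$, that is divisible by all denominators in the fixed data above and by all primes too small for our uses of Fact 3.5. Let $N$ be $q_0$ times the absolute value of the numerator of $\Delta_t$. Both $N$ and $Z$ are at most $2^{bt}$ for a constant $b$. For every prime $p\nmid N$, the reduction of $f_t$ is nonconstant on $K(\mathbb F_p)$.

*Step 5: mixing.* Fix a prime $p\nmid N$. Let $H=\pi_p(\Lambda_\ell)$, and let $H'$ be the intersection of the conjugates of $H$ in $K(\mathbb F_p)$. By Fact 3.5(2), the normal subgroup $H'$ has bounded index. So $|H'|=\Omega(p^d)$.

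Let $P$ be the operator on functions on $K(\mathbb F_p)$ that averages left translation by $\pi_p(\sigma_1)$. Let $E$ be the space of functions that sum to zero on each coset of $H'$. Since $H'$ is normal, both $P$ and $P^*$ preserve $E$.

The operator $PP^*$ averages translation by $\sigma_1\sigma_2^{-1}=u_1u_2^{-1}$. This element has a symmetric distribution whose support generates $\Lambda_\ell$. Functions in $E$ sum to zero on each orbit of $H$. Applying Fact 3.5(3) on each orbit, we find that $P$ has $\ell^2$ norm at most $\lambda=\sqrt{1-\delta}$ on $E$.

The point mass at the identity is the sum of the uniform distribution on $H'$ and a vector in $E$ of norm at most one. Averaging translations does not increase the maximum of a function. Hence, for every $g\in K(\mathbb F_p)$,
$$\mathbb P[\pi_p(\sigma_1\cdots\sigma_t)=g]\le |H'|^{-1}+\lambda^t.$$
Take $\eta=\log(1/\lambda)/d$. For $p\le2^{\eta t}$ the right side is $O(p^{-d})$. By Step 4 and Fact 3.5(4), each level set of $f_t$ has $O(p^{d-1})$ points. This proves (1). ◀

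**Proof of Theorem 3.1.** The random words of Proposition 3.6 all have the same letter counts. So the formulas $\phi_w$ all have the same number $n_t=O(t)$ of variables. Given a large $n$, choose $t=\Theta(n)$ as in the proposition, with $n_t\le n$.

Condition (1) holds for $Z(\phi_w)$, and therefore also for $Z(\neg\phi_w)=h^{n_t}-Z(\phi_w)$. Apply Lemma 3.2 to both, increasing $b$ if necessary. Finally, add $n-n_t$ unused variables. This multiplies all counts by the same positive integer, so distinct counts stay distinct and no prime divisor is lost. ◀

## 4 Strongly Balanced Languages

▶ **Theorem 4.1.** *If $\Gamma$ is strongly balanced, then $|\mathcal Z_\Gamma(n)|\le2^{O(n/\log^{(h)}n)}$.*

A polynomial time counting algorithm does not by itself give such a bound. Indeed, the formulas of Theorem 3.1 can be counted in polynomial time by dynamic programming. We need a much more restrictive description of the counts.

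### 4.1 Congruences of the Solution Set

Fix a strongly balanced $\Gamma$ and a $\Gamma$-formula with nonempty solution set $R\subseteq D^n$. A *congruence* is a pp-definable equivalence relation on $R$.

The congruences form a finite lattice under inclusion, which we write as $\le$. The meet $\alpha\wedge\beta$ is the intersection. The join $\alpha\vee\beta$ is the transitive closure of the union, which is a finite composition and hence pp-definable. Let $s_\alpha(x)$ be the size of the $\alpha$-class of $x$.

The next lemma is a form of Bulatov's congruence singularity [5, 10].

▶ **Lemma 4.2.** *For all congruences $\alpha,\beta$:*

1. *If $x\,(\alpha\vee\beta)\,y$, there is $z$ with $x\,\alpha\,z$ and $z\,\beta\,y$.*
2. *As functions on $R$, we have $s_\alpha s_\beta=s_{\alpha\wedge\beta}\,s_{\alpha\vee\beta}$.*
3. *If $\delta\le\alpha$ is a congruence, then $\alpha\wedge(\beta\vee\delta)=(\alpha\wedge\beta)\vee\delta$.*

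**Proof.** See Appendix A. ◀

For a congruence $\theta\ne R^2$, let $\theta^*$ be the intersection of all strictly larger congruences. Call $\theta$ *irreducible* if $\theta^*\neq\theta$. By downward induction, every congruence is the intersection of the irreducible congruences containing it. An empty intersection is understood to be $R^2$.

Call an irreducible $\theta$ *prime* if $\alpha\wedge\beta\le\theta$ implies $\alpha\le\theta$ or $\beta\le\theta$. This distinction plays the role of the distinction between Boolean and affine types in [5].

▶ **Lemma 4.3.** *If $\theta$ is irreducible and not prime, then all $\theta$-classes inside a given $\theta^*$-class have the same size.*

**Proof.** Choose $\alpha,\beta\not\le\theta$ with $\alpha\wedge\beta\le\theta$. Both $\alpha\vee\theta$ and $\beta\vee\theta$ contain $\theta^*$. By Lemma 4.2(3), $(\alpha\wedge\theta^*)\vee\theta=\theta^*$. Replacing $\alpha$ by $\alpha\wedge\theta^*$, we may assume that $\alpha\vee\theta=\theta^*$.

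Put $\beta'=\beta\vee(\alpha\wedge\theta)$. Lemma 4.2(3) gives $\alpha\wedge\beta'=\alpha\wedge\theta$. Using Lemma 4.2(2) twice,
$$\frac{s_{\theta^*}}{s_\theta}=\frac{s_\alpha}{s_{\alpha\wedge\theta}}=\frac{s_\alpha}{s_{\alpha\wedge\beta'}}=\frac{s_{\alpha\vee\beta'}}{s_{\beta'}}.$$
The leftmost function is constant on $\theta$-classes, and the rightmost is constant on $\beta$-classes. So this function is constant on the classes of $\beta\vee\theta\geq\theta^*$. Therefore $s_\theta$ is constant on $\theta^*$-classes. ◀

### 4.2 Counts as Shallow Expressions

▶ **Definition 4.4.** *For a fixed integer $h$, define expressions as follows.*

- *A **sum of depth $0$** is an integer in $\{1,\dots,h\}$. Its size is $1$.*
- *A **product of depth $j$** is an ordered pair of finite multisets of sums of depth at most $j$. Its value is the product over the first multiset divided by the product over the second. Its size is one plus the total size of the members.*
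- *A **sum of depth $j+1$** is a list of between $1$ and $h$ products of depth $j$. Its value and size are the totals of their values and sizes.*

▶ **Lemma 4.5.** *The number $|R|$ is the value of a product of depth $h-1$ and size $O(n)$. If $h=2$, then $|R|$ is a power of two.*

**Proof.** Let $\kappa_i$ be the congruence of agreeing in coordinate $i$. List all irreducible congruences that contain some $\kappa_i$ as $\theta_1,\dots,\theta_m$, in nondecreasing order of their number of classes. Each has at most $h$ classes. An equivalence relation with at most $h$ classes has at most $h^h$ coarsenings, so $m\le h^hn$.

Put $\alpha_0=R^2$ and $\alpha_v=\theta_1\wedge\dots\wedge\theta_v$. Each $\kappa_i$ is an intersection of members of the list, so $\alpha_m$ is equality. Every irreducible congruence containing $\theta_v^*$ is in the list and has fewer classes than $\theta_v$. Hence $\alpha_{v-1}\le\theta_v^*$.

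Using Lemma 4.2(2), define
$$w_v=\frac{s_{\alpha_{v-1}}}{s_{\alpha_v}}=\frac{s_{\alpha_{v-1}\vee\theta_v}}{s_{\theta_v}}.$$
The second form shows that $w_v$ is constant on $\theta_v$-classes. The first form telescopes:
$$s_{\alpha_v}(x)=\prod_{u>v}w_u(x),\qquad\text{and in particular}\qquad |R|=\prod_{u=1}^m w_u(x) \tag{3}$$
for every $x\in R$. This factorization is analogous to the vector representation of Cai, Chen and Lu [6]. We now show that each factor can be expressed using only factors that belong to strictly finer congruences.

*Case 1: $\alpha_{v-1}\le\theta_v$.* Then $w_v=1$.

*Case 2: $\alpha_{v-1}\not\le\theta_v$, and $\theta_v$ is not prime.* Then $\alpha_{v-1}\vee\theta_v=\theta_v^*$. By Lemma 4.3, $w_v(x)$ is the number of $\theta_v$-classes in the $\theta_v^*$-class of $x$. It belongs to $\{1,\dots,h\}$.

*Case 3: $\alpha_{v-1}\not\le\theta_v$, and $\theta_v$ is prime.* Let
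$$\beta=\bigwedge\{\theta_u:\theta_u\not\le\theta_v\}.$$
Every $u<v$ takes part in this intersection, so $\beta\le\alpha_{v-1}$. Primality gives $\beta\not\le\theta_v$, and therefore $\beta\vee\theta_v\geq\theta_v^*\geq\alpha_{v-1}$.

Fix $x$. Its $\alpha_{v-1}$-class splits into at most $h$ classes of $\alpha_v$. Let $x'$ belong to one of them. By Lemma 4.2(1), there is $y$ with $x\,\beta\,y$ and $y\,\theta_v\,x'$. Since $\beta\le\alpha_{v-1}$, this $y$ lies in the $\alpha_v$-class of $x'$.

We can thus choose a set $Y$ of representatives of these classes, all $\beta$-equivalent to $x$. For $y\in Y$ we have $w_u(y)=w_u(x)$ whenever $\theta_u\not\le\theta_v$. By (3),
$$w_v(x)=\sum_{y\in Y}\frac{s_{\alpha_v}(y)}{s_{\alpha_v}(x)}=\sum_{y\in Y}\ \prod_{u:\,\theta_u<\theta_v}\frac{w_u(y)}{w_u(x)}. \tag{4}$$

Expand (4) recursively. Each step strictly increases the number of classes. If $\theta_v$ has $h$ classes, the products in (4) are empty, and $w_v(x)\in\{1,\dots,h\}$ in all three cases. In general, if $\theta_v$ has $k$ classes, then $w_v(x)$ is the value of a sum of depth at most $h-k$. When $h=2$, every $\theta_v$ has two classes, so (3) shows that $|R|$ is a power of two.

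It remains to bound the size. Let $a_v$ be the largest size of the resulting expression for $w_v(x)$, over all $x$. Then
$$a_v\le h\Bigl(1+2\sum_{u:\,\theta_u<\theta_v}a_u\Bigr).$$
Let $b_k$ be the sum of $a_v$ over those $\theta_v$ with $k$ classes. Each $\theta_u$ lies below at most $h^h$ congruences, so
$$b_k\le hm+2h^{h+1}\sum_{k'>k}b_{k'}.$$
Downward induction on $k\le h$ gives $\sum_v a_v=O(m)=O(n)$. Substituting in (3) completes the proof. ◀

▷ **Claim 4.6.** For fixed $h$ and $j$, the number of products of depth $j$ and size at most $s$ is $2^{O(s/\log^{(j+1)}s)}$.

**Proof.** See Appendix A. ◁

Theorem 4.1 follows from Lemma 4.5 and Claim 4.6. This also completes the proof of Theorem 2.4.

### 4.3 The Iterated Logarithm Is Necessary

▶ **Theorem 4.7.** *For every $d\geq1$ there is a finite, strongly balanced language $\Gamma$ over a finite domain, with relations of arity at most two, such that $B_\Gamma(n)\ge 2^{\Omega(n/\log^{(d)}n)}$.*

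We define a sequence of languages. Let $\Gamma_0$ consist of all unary relations on a domain $D_0$ of size $31$. Given $\Gamma_j$, let $D_{j+1}$ be the disjoint union of three copies of $D_j$. For each $k\in\{1,2\}$ and each triple $(R_1,R_2,R_3)$ of $k$-ary relations from $\Gamma_j\cup\{\emptyset,D_j^k\}$, include in $\Gamma_{j+1}$ the union obtained by placing $R_i$ on copy $i$.

Write $\mathcal Z_j(n)=\mathcal Z_{\Gamma_j}(n)$ and $v_j(n)=|\mathcal Z_j(n)|$. Constants below may depend on $j$. We use three properties of the construction.

**(a)** Each $\Gamma_j$ contains a singleton unary relation. Hence $1\in\mathcal Z_j(n)\subseteq\mathcal Z_j(n+1)$. Disjoint unions of formulas multiply their counts.

**(b)** A solution of a connected $\Gamma_{j+1}$-formula stays within one copy of $D_j$. So the count of such a formula on $n$ variables is a sum of at most three members of $\mathcal Z_j(n)$.

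**(c)** Every sum of three members of $\mathcal Z_j(n)$ lies in $\mathcal Z_{j+1}(n)$. To see this, link all variables using the triple $(D_j^2,D_j^2,D_j^2)$. Then impose each constraint of the $i$-th formula using the triple with that relation in place $i$ and the full relation elsewhere.

The next claim turns many values into many primes. The one after it turns many primes into even more values.

▷ **Claim 4.8.** If $n$ is large and $v_j(n)\ge n^5$, then $\Omega(v_j(n)/n)$ primes divide some member of $\mathcal Z_{j+1}(2n)$.

**Proof.** Put $v=v_j(n)$. There are $\Omega(v/\log v)$ primes in $[v,2v]$. The difference of two distinct members of $\mathcal Z_j(n)$ is divisible by $O(n/\log v)$ of them. So for at least half of these primes $p$, only $O(nv)$ ordered pairs of members are congruent modulo $p$.

Fix such a $p$. By Cauchy–Schwarz, the set $U$ of nonzero residues of members of $\mathcal Z_j(n)$ has size $\Omega(v/n)$. Since $v\geq n^5$, this exceeds $p^{3/4}$ for large $n$.

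It follows that $ab+cd=-1$ has a solution in $U$. This is a case of a theorem of Hart and Iosevich [12], and we include the short argument. For $x\in\mathbb F_p^2$, let $\nu(x)$ count the $y\in U\times U$ with $x\cdot y=-1$. Each $y$ defines a line of $p$ points, and two of these lines share at most one point. Therefore
$$\sum_x\Bigl(\nu(x)-\frac{|U|^2}{p}\Bigr)^2=\sum_x\nu(x)^2-|U|^4\le p|U|^2.$$
If $\nu$ vanished on $U\times U$, the left side would be at least $|U|^6/p^2$. This would give $|U|^4\le p^3$, a contradiction.

Thus $p$ divides $ab+cd+1$ for some $a,b,c,d\in\mathcal Z_j(n)$. By (a) and (c), this integer lies in $\mathcal Z_{j+1}(2n)$. The claim follows because $\log v=O(n)$. ◁

▷ **Claim 4.9.** If $n$ is large, $N\geq2n$ and $v_j(n)\ge N^5$, then $\log v_{j+1}(N)\ge (N\log N)/(4n)$.

**Proof.** By Claim 4.8, $\Omega(N^5/n)$ primes divide members of $\mathcal Z_{j+1}(2n)$. Each member has $O(n)$ prime factors. We can therefore greedily choose $N^2$ members, each having a prime factor that divides none of the earlier ones. Distinct subsets of these members have distinct products.

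Let $r=\lfloor N/(2n)\rfloor\ge N/(4n)$. By (a), the products of the $r$-element subsets lie in $\mathcal Z_{j+1}(N)$. Their number is $\binom{N^2}{r}\ge N^r$. ◁

**Proof of Theorem 4.7.** By (b) and induction on $j$, each member of $\mathcal Z_j(n)$ is the value of a product of depth $j$ and size $O(n)$, with $h=31$ in Definition 4.4. Claim 4.6 gives $v_j(n)=2^{o(n)}$. By Theorem 3.1, every $\Gamma_j$ is strongly balanced.

There are eleven primes up to $31$, so $v_0(n)\ge\binom{n+11}{11}\geq n^{10}$ for large $n$. Claim 4.9 with $n=\lceil\sqrt N\rceil$ gives $\log v_1(N)\ge\sqrt N$ for large $N$. A second application, with $n=\lceil(5\log N)^2\rceil$, gives $\log v_2(N)=\Omega(N/\log N)$. This is the case $d=1$ of
$$\log v_{d+1}(N)=\Omega(N/\log^{(d)}N). \tag{5}$$

Suppose that (5) holds for some $d\geq1$. Take $n=\lceil C\log N\cdot\log^{(d+1)}N\rceil$. Then $\log^{(d)}n=(1+o(1))\log^{(d+1)}N$, so $v_{d+1}(n)\geq N^5$ if the constant $C$ is large enough. Claim 4.9 now gives (5) for $d+1$.

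Finally, (5), Claim 4.8 and (a) show that $2^{\Omega(n/\log^{(d)}n)}$ primes divide members of $\mathcal Z_{d+2}(n)$. By Lemma 2.2, the language $\Gamma_{d+2}$ has the required cost. ◀

## 5 Future Work and Open Problems

We have located the boundary between exponential and subexponential cost. On the subexponential side, the cost can be linear or nearly exponential, and we do not have a finer classification.

▶ **Question 1.** *Which finite constraint languages have polynomially bounded $B_\Gamma(n)$? Is this property decidable?*

Our proof gives no explicit constant in the exponent of the lower bound. There is also a natural model in which the sampler has coins of several prescribed biases, studied for bounded time generation by Feldman et al. [11].

▶ **Question 2.** *What is the exponential growth rate of the cost for a specific language such as proper 3-colouring, and how does it change when biased coins are available?*

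## A Missing Proofs

### A.1 Missing Proofs in Section 2

**Proof of Lemma 2.2.** Let $t$ be the least integer with $\mathbb P[\mathcal T=t]>0$. This probability is $m/2^t$ for a positive integer $m$, and neither $t$ nor $m$ depends on the input.

Consider an input with $Z$ solutions. By independence, each solution is returned on exactly $m/Z$ of the $m$ halting strings of length $t$. Thus $Z\mid m$. This holds for all inputs, so $q\le m\le2^t$ and $\mathbb E[\mathcal T]\geq\log q$.

For the upper bound, read blocks of $\lceil\log q\rceil$ bits until a block encodes an integer $a<q$. Return solution number $a\bmod Z$ in lexicographic order. The expected number of blocks is at most two. It does not depend on the input, and the number of blocks is independent of $a$.

The last assertion follows from $2^k\le q\le h^{nv}$. ◀

**Proof of Corollary 2.5.** For Part 1, Lemma 4.5 shows that in the strongly balanced case every positive count divides $2^n$. So exactly $n$ bits suffice. The other case is Theorem 2.4.

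For Part 2, first suppose that all components of $H$ have the listed forms. The count of a connected input on $s$ vertices is then determined by $s$, by whether the input is bipartite, and by its part sizes if it is. This gives at most $s+1$ positive counts, each at most $|V(H)|^s$.

An $n$-vertex input has at most $\lfloor n/s\rfloor$ components of size $s$. Raise each of these counts to the power $\lfloor n/s\rfloor$, and multiply over all counts and all $s\le n$. The result is a common multiple of all positive counts, and its logarithm is at most
$$\sum_{s=1}^n(s+1)\,n\log|V(H)|=O(n^3).$$
Lemma 2.2 gives the upper bound.

Next, suppose that the adjacency matrix of $H$ is a rank-one block matrix. Then the ends of every walk of length three are adjacent, and by induction so are the ends of every walk of odd length. Hence each component has one of the listed forms.

For any other $H$, we may therefore take $M$ to be the adjacency matrix in the proof of Lemma 3.3. Each edge of the multigraph is then replaced by a path of length $2j\ge4$, so the resulting inputs are simple graphs. The proof of Theorem 3.1 and Lemma 2.2 give the cost $2^{\Theta(n)}$.

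For Part 3, let $\Gamma$ consist of the relation $\neg(x\wedge y)$. The pp-definable relation $\neg(x\wedge y)\wedge(z=x)$ has matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so $\Gamma$ is not strongly balanced. Negations of $\Gamma$-formulas are monotone 2-DNF formulas, and Theorem 2.4 applies. ◀

### A.2 Missing Proofs in Section 4

**Proof of Lemma 4.2.** Apply strong balance to the relation $\{(x,y,z):x\,\alpha\,z\text{ and }y\,\beta\,z\}$. Keep one row for each $\alpha$-class $U$ and one column for each $\beta$-class $V$. The resulting matrix has entries $|U\cap V|$ and is still a rank-one block matrix.

Its blocks are the connected components of its support, and these correspond to the classes of $\alpha\vee\beta$. In a positive matrix of rank one, each entry is its row sum times its column sum, divided by the total. Thus, whenever $U$ and $V$ lie in a class $E$ of $\alpha\vee\beta$,
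$$|U\cap V|=\frac{|U|\,|V|}{|E|}>0.$$
This proves Parts 1 and 2.

In Part 3, the right side is clearly contained in the left. Conversely, suppose that $x\,\alpha\,y$ and $x\,(\beta\vee\delta)\,y$. By Part 1 there is $z$ with $x\,\beta\,z$ and $z\,\delta\,y$. Since $\delta\le\alpha$, we also have $x\,\alpha\,z$. Hence $x\,(\alpha\wedge\beta)\,z$ and $z\,\delta\,y$, as required. ◀

**Proof of Claim 4.6.** A product of depth $0$ is specified by $2h$ multiplicities. So there are at most $(s+1)^{2h}\le 2^{O(s/\log^{(1)} s)}$ of size at most $s$.

Assume the claim for $j$, and write $g=\log^{(j+1)}$. A sum of depth at most $j+1$ is either an integer up to $h$ or a list of at most $h$ products of depth $j$. Hence there is a constant $c$ such that, for every $a\ge1$, at most $2^{ca/g(a)}$ of these sums have size at most $a$.

We count multisets of such sums with total size at most $s$, where $s$ is large. Put $\mu=\log s$.

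There are at most $2^{c\mu/g(\mu)}=s^{o(1)}$ different sums of size at most $\mu$. Their multiplicities can be chosen in at most $(s+1)^{s^{o(1)}}$ ways.

The multiset has at most $s/\mu$ members of size greater than $\mu$. List them in any order. The sequence of their sizes is determined by its partial sums, which form a subset of $\{1,\dots,s\}$ with at most $s/\mu$ elements. So this sequence can be chosen in $2^{O(s\log\mu/\mu)}$ ways. Given the sizes $a_i$, the members can be chosen in at most
$$\prod_i2^{ca_i/g(a_i)}\le2^{cs/g(\mu)}$$
ways.

Since $g(\mu)\le\log\mu$, all three factors are $2^{O(s/g(\mu))}$. We have $g(\mu)=\log^{(j+2)}s$, and a product of depth $j+1$ is a pair of such multisets. This proves the claim for $j+1$. ◁
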